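# A short convergence proof for the inertial viscosity extragradient method on Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Ndlovu, Jolaoso, Aphane and Abass on an inertial viscosity extragradient method on finite-dimensional Hadamard manifolds. Under their conditions on the data and parameters, the method converges to a common solution of a pseudomonotone equilibrium problem and a nonexpansive fixed point problem. The proof uses one extragradient inequality and one compactness argument, and needs no lemma on real sequences. As in the original argument, the auxiliary half-spaces must contain the feasible set, and the iterates must lie where the hypotheses are imposed. If the hypotheses are extended to a larger domain, the proof also allows infeasible iterates, provided that the half-spaces are convex. Two examples show that neither requirement on the half-spaces can be omitted.

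**Mathematics Subject Classification:** 47J25; 65K15; 90C33

**Keywords:** Equilibrium problem; Nonexpansive mapping; Viscosity approximation; Extragradient method; Hadamard manifold

## 1 Introduction

Minimization problems, variational inequalities and Nash games can all be written as equilibrium problems. Given a set $C$ and a bifunction $f$ with $f(x,x)=0$ on $C$, the problem is to

$$\text{find } q\in C \text{ such that } f(q,v)\ge 0\quad\text{for all } v\in C. \tag{1.1}$$

Its solution set is denoted by $EP(f,C)$. In 2008, Quoc, Muu and Nguyen [2] adapted Korpelevich's extragradient method to (1.1). Censor, Gibali and Reich [3] replaced the feasible set in the second extragradient step by a half-space containing it, and this device was later used for (1.1) as well [4]. Cruz Neto, Santos and Soares [5] studied the extragradient method on Hadamard manifolds. In 2019, Khatibzadeh and Mohebbi [6] treated it, together with its Halpern regularization, in Hadamard spaces.

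One often wants a solution that also belongs to the fixed point set $F(S)$ of a nonexpansive mapping $S$. The viscosity method of Moudafi [7] selects a particular solution by averaging each step with a contraction $\phi$; see [8] for a general Hilbert space version. On Hadamard manifolds, Oyewole and Reich [9] combined viscosity, inertia and half-space steps. In 2024, Ndlovu, Jolaoso, Aphane and Abass [1] added a Mann step for $S$. Their main result, [1, Theorem 3.6], states that the iterates converge to a point of $F(S)\cap EP(f,C)$.

The proof in [1] uses normal cones, several Euclidean comparison triangles, and a subsequence lemma due to Saejung and Yotkaew [10]. The shortest related argument we know is that of Khatibzadeh and Mohebbi [11, Theorem 2.3]. It avoids comparison triangles by applying the convexity inequality for the squared distance directly to the averaging step, and we adopt that idea. It treats a constant $\phi$ without inertia, and it assumes strong quasi-nonexpansiveness and demiclosedness, which must be verified for each algorithm. It too concludes with the lemma of [10], which in turn rests on lemmas of Xu and Maingé.

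We prove the theorem of [1], with its tacit conventions made explicit in Remark 3.2. The simplifications are the following.

(i) One inequality, Lemma 3.4, gives both the descent estimate and the identification of cluster points.

(ii) No lemma on real sequences is needed. For $a_n=d^2(x_n,p)$, where $p$ is the expected limit, and any $\delta>0$, a single extraction of a subsequence shows that eventually
$$a_{n+1}\le\max\{\delta,\ a_n-\tfrac12(1-\rho^2)\delta\alpha_n\}.$$
Here $\rho$ is the contraction constant and $\alpha_n$ is the viscosity weight. Convergence follows because $\sum\alpha_n=\infty$.

(iii) No comparison triangles are constructed and no normal cone calculus is used. Apart from Banach's contraction principle and the textbook geometry recalled in Sect. 2, everything used is proved here.

The ingredients have precedents. Metric estimates for extragradient steps appear in [6]. We treat inertia as an error of size $o(\alpha_n)$, a familiar kind of perturbation (see, for example, [12]). Descent outside a small ball is the classical way to analyze subgradient methods [13], and finite-dimensional compactness was used for the hybrid steepest descent method in [14]. Our contribution is the resulting direct proof. Like [1], and unlike [6, 11], it uses finite dimensionality.

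Section 2 collects the geometric tools, and Sect. 3 proves the theorem. Section 4 gives an application. Section 5 shows that the requirements on the half-spaces are needed; the convergence proof does not depend on it.

## 2 Preliminaries

Let $M$ be a Hadamard manifold, that is, a finite-dimensional, complete, simply connected Riemannian manifold of nonpositive sectional curvature. Its closed bounded subsets are compact. Two points $x,y$ are joined by a unique geodesic segment $[x,y]$, whose points we write as
$$(1-s)x\oplus sy=\exp_x(s\exp_x^{-1}y),\qquad s\in[0,1].$$
Convexity of sets and functions refers to these segments. A mapping is *nonexpansive* if it is $1$-Lipschitz, and a *$\rho$-contraction* if it is $\rho$-Lipschitz with $0\le\rho<1$.

**Proposition 2.1** ([15, 16]). *For all points of $M$ and all $s\in[0,1]$,*
$$d^2((1-s)x\oplus sy,v)\le(1-s)d^2(x,v)+s\,d^2(y,v)-s(1-s)d^2(x,y), \tag{2.1}$$
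$$d((1-s)x\oplus sy,(1-s)x'\oplus sy')\le(1-s)d(x,x')+s\,d(y,y'), \tag{2.2}$$
$$d^2(w,u)+d^2(u,y)-d^2(w,y)\le2\langle\exp_u^{-1}w,\exp_u^{-1}y\rangle. \tag{2.3}$$
*If $\Omega\subset M$ is nonempty, closed and convex, then each $x\in M$ has a unique nearest point $P_\Omega x$ in $\Omega$, and $P_\Omega$ is nonexpansive.*

The next lemma is the standard inequality for a proximal step.

**Lemma 2.2.** *Let $w\in M$ and let $g:[y,v]\to\mathbb R$ be convex. If $y$ minimizes $h=g+d^2(w,\cdot)$ on $[y,v]$, then $h(y)+d^2(y,v)\le h(v)$.*

*Proof.* For $0<s<1$, (2.1) gives
$$h(y)\le h((1-s)y\oplus sv)\le(1-s)h(y)+s\,h(v)-s(1-s)d^2(y,v).$$
Subtract $(1-s)h(y)$, divide by $s$, and let $s\to0$. ∎

**Lemma 2.3.** *Let $\Omega\subset M$ be nonempty, closed and convex, and let $\phi:\Omega\to M$ be a $\rho$-contraction. There is a unique $p\in\Omega$ with $p=P_\Omega\phi(p)$, and*
$$d^2(\phi(q),p)\le d^2(\phi(q),q)+\rho^2d^2(q,p)\qquad\text{for all } q\in\Omega. \tag{2.4}$$

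*Proof.* Banach's principle, applied to $P_\Omega\circ\phi$, gives $p$. Let $m$ be the midpoint of $[q,\phi(p)]$. Two applications of (2.1) give the usual quadrilateral inequality (compare [17]):
$$\begin{aligned}
d^2(\phi(q),p)&\le2d^2(\phi(q),m)+2d^2(p,m)\\
&\le d^2(\phi(q),q)+d^2(\phi(q),\phi(p))+\big[d^2(\phi(p),p)+d^2(p,q)-d^2(\phi(p),q)\big].
\end{aligned}$$
The bracket is nonpositive by Lemma 2.2 on $[p,q]$, with $g=0$ and $w=\phi(p)$. ∎

## 3 Main results

Let $C\subset D\subset M$ be nonempty, closed and convex. **The setting of [1] is $D=C$.** Allowing a larger $D$ does not lengthen the proof.

Let $S:D\to D$ be nonexpansive and let $\phi:D\to D$ be a $\rho$-contraction. Let $f:M\times M\to\mathbb R$ satisfy $f(x,x)=0$ on $C$, and assume that
$$\Omega=F(S)\cap EP(f,C)\ne\emptyset.$$
We write $z\in\partial_2f(x,u)$ if $z\in T_uM$ and $f(x,v)-f(x,u)\ge\langle z,\exp_u^{-1}v\rangle$ for all $v\in D$. The conditions on $f$ are:

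- **(D1)** For $x,y\in C$, $f(x,y)\ge0$ implies $f(y,x)\le0$.
- **(D2)** There are $\theta_1,\theta_2>0$ such that, for all $x,y,v\in D$,
$$f(x,v)-f(x,y)\le f(y,v)+\theta_1d^2(x,y)+\theta_2d^2(y,v).$$
- **(D3)** For $x\in D$, $f(x,\cdot)$ is convex and subdifferentiable on $D$.
- **(D4)** For $v\in C$, $f(\cdot,v)$ is upper semicontinuous on $C$.

The parameters $\alpha_n,\beta_n\in(0,1)$ and $\epsilon_n\ge0$ satisfy:

- **(C1)** $0<\liminf\beta_n\le\limsup\beta_n<1$.
- **(C2)** $\alpha_n\to0$ and $\sum\alpha_n=\infty$.
- **(C3)** $\epsilon_n/\alpha_n\to0$.

**Algorithm 3.1** ([1]). Choose $x_0,x_1\in C$, $\mu\ge0$ and $0<\lambda<\min\{\frac1{2\theta_1},\frac1{2\theta_2}\}$. For $n\ge1$, proceed as follows.

*Step 1.* Choose $\mu_n\in[0,\mu]$ with $\mu_nd(x_n,x_{n-1})\le\epsilon_n$, and compute
$$w_n=\exp_{x_n}(\mu_n\exp_{x_n}^{-1}x_{n-1}),\qquad u_n\in\operatorname*{arg\,min}_{v\in C}\{\lambda f(w_n,v)+\tfrac12d^2(w_n,v)\}.$$

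*Step 2.* Choose $z_n\in\partial_2f(w_n,u_n)$ such that the half-space
$$H_n=\{v\in M:\langle\exp_{u_n}^{-1}w_n-\lambda z_n,\exp_{u_n}^{-1}v\rangle\le0\}$$
contains $C$, and compute
$$y_n\in\operatorname*{arg\,min}_{v\in H_n}\{\lambda f(u_n,v)+\tfrac12d^2(w_n,v)\}.$$

*Step 3.* Set $t_n=\beta_ny_n\oplus(1-\beta_n)Sy_n$.

*Step 4.* Set $x_{n+1}=\alpha_n\phi(x_n)\oplus(1-\alpha_n)t_n$.

We consider runs of the algorithm with the following property:

- **(A)** For each $n$, we have $w_n,y_n\in D$, and either $y_n\in C$ or $H_n$ is convex.

**Remark 3.2.** This formulation contains that of [1], in the following sense.

(a) For $D=C$, (A) says only that $w_n,y_n\in C$. This is presupposed in [1]: Step 3 applies $S:C\to C$ to $y_n$, and the conditions on $f$, imposed on $C$, are used at $w_n$ and $y_n$. No convexity of $H_n$ is required in this case.

(b) For $D=M$, (A) holds whenever the $H_n$ are convex. The proof in [1] treats them as convex in deriving its (3.9). They are convex in Euclidean and hyperbolic spaces, but not on every Hadamard manifold [18, Example 4.11]. Example 5.2 shows that (A) cannot be omitted.

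(c) The inclusion $C\subset H_n$ says that $z_n$ satisfies the first-order optimality condition for $u_n$. This choice is not written in the algorithm of [1], but the passage from (3.14) to (3.15) there relies on it. Example 5.1 shows that an arbitrary subgradient will not do.

(d) We read $\lambda>0$, $\rho<1$ and (D2) in their standard forms, correcting misprints in [1]. We omit the stopping test $u_n=w_n$, which only enlarges the class of infinite runs.

We need two lemmas. The first is well known.

**Lemma 3.3.** *The set $\Omega$ is closed and convex.*

*Proof.* Closedness follows from (D4) and the continuity of $S$. If $q,q'\in F(S)$ and $x=(1-s)q\oplus sq'$, then (2.1) and nonexpansiveness give
$$d^2(x,Sx)\le(1-s)d^2(q,x)+s\,d^2(q',x)-s(1-s)d^2(q,q')=0.$$
Thus $F(S)$ is convex.

For $EP(f,C)$ we use Minty's argument. The set $E=\{q\in C:f(v,q)\le0\text{ for all }v\in C\}$ is convex by (D3) and contains $EP(f,C)$ by (D1). Conversely, let $q\in E$, $v\in C$ and $v_s=(1-s)q\oplus sv$ with $0<s<1$. Then
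$$0=f(v_s,v_s)\le(1-s)f(v_s,q)+sf(v_s,v)\le sf(v_s,v).$$
Dividing by $s$ and letting $s\to0$, we obtain $f(q,v)\ge0$ from (D4). Hence $EP(f,C)=E$. ∎

**Lemma 3.4.** *Assume (A), and put $\kappa_i=1-2\lambda\theta_i>0$. For every $v\in C$,*
$$d^2(y_n,v)+\kappa_1d^2(w_n,u_n)+\kappa_2d^2(u_n,y_n)\le d^2(w_n,v)+2\lambda f(u_n,v). \tag{3.1}$$

*Proof.* We drop the index $n$. By (A) and $C\subset H$, the segment $[y,v]$ lies in $H\cap D$. Lemma 2.2 therefore gives
$$2\lambda f(u,y)+d^2(w,y)+d^2(y,v)\le2\lambda f(u,v)+d^2(w,v). \tag{3.2}$$
Using in turn (2.3), $y\in H$ and $z\in\partial_2f(w,u)$, we get
$$\begin{aligned}
d^2(w,u)+d^2(u,y)-d^2(w,y)&\le2\langle\exp_u^{-1}w,\exp_u^{-1}y\rangle\\
&\le2\lambda\langle z,\exp_u^{-1}y\rangle\le2\lambda[f(w,y)-f(w,u)].
\end{aligned} \tag{3.3}$$
By (D2), the last expression is at most $2\lambda[f(u,y)+\theta_1d^2(w,u)+\theta_2d^2(u,y)]$. Adding the resulting inequality to (3.2) gives (3.1). ∎

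**Theorem 3.5.** *Assume (D1)–(D4), (C1)–(C3) and $\Omega\ne\emptyset$. For every run of Algorithm 3.1 satisfying (A), the sequence $\{x_n\}$ converges to the unique $p\in\Omega$ with $p=P_\Omega\phi(p)$.*

*Proof.* Lemmas 3.3 and 2.3 provide $p$. Put $a_n=d^2(x_n,p)$ and
$$r_n=\kappa_1d^2(w_n,u_n)+\kappa_2d^2(u_n,y_n)+\beta_n(1-\beta_n)d^2(y_n,Sy_n).$$

*Basic estimates.* We have $d(Sy_n,p)\le d(y_n,p)$, and $f(u_n,p)\le0$ by (D1). Applying (2.1) to Step 3, and then (3.1) with $v=p$, we obtain
$$d^2(t_n,p)+r_n\le d^2(w_n,p)\le(d(x_n,p)+\epsilon_n)^2. \tag{3.4}$$
Let $K=d(\phi(p),p)+\sup_n\epsilon_n/\alpha_n$. By (2.2) and (3.4),
$$d(x_{n+1},p)\le(1-(1-\rho)\alpha_n)\,d(x_n,p)+\alpha_nK\le\max\Big\{d(x_n,p),\frac K{1-\rho}\Big\}.$$
So $\{x_n\}$, $\{\phi(x_n)\}$ and $\{t_n\}$ are bounded, and by (C3) the right side of (3.4) is $a_n+o(\alpha_n)$. Now apply (2.1) to Step 4 and insert (3.4). Since $\alpha_n^2d^2(\phi(x_n),t_n)=o(\alpha_n)$, this gives
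$$a_{n+1}-a_n+(1-\alpha_n)r_n\le\alpha_n\big[d^2(\phi(x_n),p)-d^2(\phi(x_n),t_n)-a_n+o(1)\big]. \tag{3.5}$$

*Descent outside a ball.* Fix $\delta>0$ and let $\gamma=\frac12(1-\rho^2)\delta$. We claim that, for some $N$,
$$a_{n+1}\le\max\{\delta,\ a_n-\gamma\alpha_n\}\qquad\text{for all } n\ge N. \tag{3.6}$$
If not, compactness gives an infinite set of indices along which
$$a_{n+1}>\delta,\qquad a_{n+1}-a_n>-\gamma\alpha_n,\qquad x_n\to q$$
for some $q\in M$. Until the claim is proved, limits are taken along these indices.

The bracket in (3.5) is bounded and $\alpha_n\to0$, so $r_n\to0$. By (C1) and $d(w_n,x_n)\le\epsilon_n\to0$, the points $w_n,u_n,y_n,Sy_n$ tend to $q$. By Steps 3 and 4, so do $t_n$ and $x_{n+1}$. Hence $q\in C$, $Sq=q$ and $d^2(q,p)\ge\delta$. For $v\in C$, (3.1) gives
$$2\lambda f(u_n,v)\ge d^2(y_n,v)-d^2(w_n,v)\to0,$$
so $f(q,v)\ge0$ by (D4). Thus $q\in\Omega$.

Discard the nonnegative term $(1-\alpha_n)r_n$ in (3.5), divide by $\alpha_n$, and pass to the limit. By (2.4),
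$$-\gamma\le d^2(\phi(q),p)-d^2(\phi(q),q)-d^2(q,p)\le-(1-\rho^2)d^2(q,p)\le-2\gamma.$$
This contradiction proves (3.6).

*Convergence.* Iterating (3.6) gives $a_{n+1}\le\max\{\delta,\ a_N-\gamma\sum_{k=N}^n\alpha_k\}$. By (C2), the right side equals $\delta$ for large $n$. Since $\delta$ was arbitrary, $x_n\to p$. ∎

If the second minimization is taken over $C$, no condition on the run is needed.

**Corollary 3.6.** *Assume (D1)–(D4), (C1)–(C3) and $\Omega\neq\emptyset$, with $D=C$ and $\mu\le1$. Replace Step 2 by*
$$y_n\in\operatorname*{arg\,min}_{v\in C}\{\lambda f(u_n,v)+\tfrac12d^2(w_n,v)\}.$$
*Then all steps are well defined, and $x_n\to p=P_\Omega\phi(p)$.*

*Proof.* All iterates stay in $C$ by convexity. For $x\in C$, subdifferentiability makes $f(x,\cdot)$ lower semicontinuous on $C$ and bounded below by a function of at most linear growth. Both minima are therefore attained. Lemma 2.2 on $[y_n,v]$ gives (3.2), and on $[u_n,y_n]$ it gives the inequality between the two ends of (3.3). So (3.1) holds, and the proof of Theorem 3.5 applies unchanged. ∎

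## 4 Applications

### 4.1 Variational inequalities in Euclidean space

Let $C\subset\mathbb R^m$ be nonempty, closed and convex. Let $G:\mathbb R^m\to\mathbb R^m$ be $L$-Lipschitz with $L>0$. Assume that $G$ is pseudomonotone on $C$, that is, $\langle Gx,y-x\rangle\ge0$ implies $\langle Gy,y-x\rangle\ge0$ for $x,y\in C$. Write
$$VI(G,C)=\{q\in C:\langle Gq,v-q\rangle\ge0\text{ for all }v\in C\}.$$

**Theorem 4.1.** *Let $S$ be a nonexpansive mapping and $\phi$ a contraction of $\mathbb R^m$, with $\Omega=F(S)\cap VI(G,C)\ne\emptyset$. Assume (C1)–(C3) and $0<\lambda<1/L$. Then Algorithm 3.1 with*
$$u_n=P_C(w_n-\lambda Gw_n),\qquad z_n=Gw_n,\qquad y_n=P_{H_n}(w_n-\lambda Gu_n)$$
*converges to $p=P_\Omega\phi(p)$.*

*Proof.* Take $D=\mathbb R^m$ and $f(x,y)=\langle Gx,y-x\rangle$. Since
$$f(x,v)-f(x,y)-f(y,v)=\langle Gx-Gy,v-y\rangle,$$
(D2) holds with $\theta_1=\theta_2=L/2$. The other conditions on $f$ are immediate. Each $H_n$ is convex, and it contains $C$ by the variational characterization of $P_C$. Theorem 3.5 applies. ∎

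On a curved manifold, $\langle Gx,\exp_x^{-1}(\cdot)\rangle$ need not be convex [19], so (D3) would require separate verification.

## 5 Examples

In both examples $u_n\ne w_n$ for every $n$, so the stopping test of [1] is never met.

**Example 5.1** (The inclusion $C\subset H_n$ cannot be omitted). Let $M=C=D=\mathbb C$, viewed as the Euclidean plane. Put
$$g(x)=12\max\{|x|-1,0\},\qquad f(x,y)=\langle ix,y\rangle+g(y)-g(x).$$
Then $f(x,y)=-f(y,x)$, and (D1)–(D4) hold with $\theta_1=\theta_2=\frac12$. Let $S$ be the identity and $\phi\equiv0$. Since $f(0,\cdot)\ge0$ and $f(x,-ix)=-|x|^2$, we have $\Omega=\{0\}$. Take $\lambda=\frac34$, $\mu=0$, $\alpha_n=\frac1{n+4}$ and $x_0=x_1=1$.

Suppose that $\frac45\le|x_n|\le2$, and put $c=(1-i\lambda)x_n$, so that $1\le|c|\le\frac52$. The point $u_n$ minimizes $\lambda g(v)+\frac12|v-c|^2$, which gives $u_n=c/|c|$. Choose the subgradient $z_n=ix_n+12u_n$. Then $w_n-u_n-\lambda z_n=(|c|-10)u_n$, so $H_n=\{v:\langle u_n,v\rangle\ge1\}$ and $|y_n|\ge1$. Comparing the objective of Step 2 at $y_n$ and at $u_n$ gives
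$$9(|y_n|-1)\le\tfrac12|u_n-x_n+i\lambda u_n|^2\le\tfrac12\big(\tfrac{15}4\big)^2<9.$$
Thus $x_{n+1}=(1-\alpha_n)y_n$ again satisfies $\frac45\le|x_{n+1}|\le2$. The sequence stays away from $\Omega$.

**Example 5.2** (Condition (A) cannot be omitted). Let $M=D=\mathbb H^2\times\mathbb R$. Use normal coordinates $(\xi_1,\xi_2,s)$ centered at $u=(0,0,0)$, where $s$ is the $\mathbb R$ coordinate. The plane $\Pi=\{\xi_1=0\}$ is convex. Put
$$C=\Pi\cap\{s\le0\},\qquad w=(0,0,-1),\qquad b(x)=d(x,\Pi)-s.$$
The function $b$ is convex and $\sqrt2$-Lipschitz. By (2.3), $\exp_u^{-1}$ is nonexpansive, so $b\ge\xi_1-s$. Equality holds when $\xi_2=0$ and $\xi_1\ge0$. Also $d^2(w,x)=\xi_1^2+\xi_2^2+(s+1)^2$.

Define $f(x,v)=(2+\frac12d(x,w))(b(v)-b(x))$. Then
$$f(x,v)-f(x,y)-f(y,v)=\tfrac12(d(x,w)-d(y,w))(b(v)-b(y)).$$
Hence (D1)–(D4) hold, even on all of $M$, with $\theta_1=\theta_2=\sqrt2/4$, and we may take $\lambda=1$. Moreover, $EP(f,C)=\Pi\cap\{s=0\}$.

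Suppose that $w_n=w$. Then $u_n=u$. The subgradient $z_n=(2,0,-2)$ gives $H_n=\{s\le2\xi_1\}$, which contains $C$. The objective of Step 2 is at least
$$\tfrac52(\xi_1-s)+\tfrac12\big(\xi_1^2+\xi_2^2+(s+1)^2\big).$$
This quadratic has the unique minimizer $y=(\frac1{10},0,\frac15)$ on $H_n$, and it equals the objective there. Hence $y_n=y\notin C$.

Let $p=(0,R,0)\in EP(f,C)$. The hyperbolic Pythagorean theorem gives $\cosh d(y,p)\ge\cosh R\,\cosh\frac1{10}$. We can therefore fix $R>0$ so large that
$$d(y,p)\ge R+\log\cosh\tfrac1{10}>\sqrt{R^2+1}=d(w,p).$$
Extend $[y,w]$ beyond $w$ by a length $\varepsilon>0$ to a point $w'$, and define
$$\tau(x)=\min\Big\{1,\frac{d(x,p)}{d(y,p)}\Big\},\qquad\eta(x)=\min\Big\{1,\frac{d(x,C)}{d(y,C)}\Big\},$$
$$Sx=(1-\tau(x))\,p\oplus\tau(x)\big((1-\eta(x))w\oplus\eta(x)w'\big).$$
By (2.2), $S$ is Lipschitz with constant at most
$$\frac{d(w,p)+\varepsilon}{d(y,p)}+\frac{\varepsilon}{d(y,C)}.$$
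Fix $\varepsilon$ so that this is less than $1$. Then $S(C)\subset[p,w]\subset C$, $Sy=w'$ and $\Omega=F(S)=\{p\}$.

Finally, take $\phi\equiv w$, $x_0=x_1=w$ and $\beta_n\equiv\beta$, where $\beta\in(0,1)$ is determined by $\beta y\oplus(1-\beta)w'=w$. Then $x_n=w\notin\Omega$ for every $n$. Thus extending the data and hypotheses from $C$ to $M$ does not by itself ensure convergence.

## 6 Conclusion

The convergence theorem of [1], read with the conventions of Remark 3.2, follows from the inequality (3.1) and the descent property (3.6). The same proof allows infeasible iterates when the hypotheses hold on a larger domain and the half-spaces are convex. For $\mu\le1$, minimizing over $C$ in both extragradient steps gives a method that is well defined and convergent on every finite-dimensional Hadamard manifold.
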